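# Optimal Width for Minimum-$\ell_p$-Norm Training of One-Hidden-Layer Networks with Sampled Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinitely wide one-hidden-layer network that fits $n$ data points with output weights of least $L_p$ norm, $1<p<2$, can be approximated by sampling neurons and solving a finite convex program. The known guarantee requires about $n^{\max\{2,(Q+1)/2\}}$ neurons, where $Q=p/(p-1)$, so its exponent diverges as $p\to1$. This paper determines the optimal width up to logarithmic factors. When training and test inputs have the same distribution, about $n$ neurons suffice for every $p$, provided that the whitened features have a bounded moment of some order above $Q$. This covers ReLU features with polynomially many samples. The moment order is sharp: for features that are merely bounded, the optimal width is $n^{Q/2}$. For an arbitrary test distribution, under the distributional assumptions of the earlier guarantee, it is $n^{\max\{3/2,p\}}$. The main tool is a fractional version of the support-constraint count used to analyze sampled convex formulations of ReLU networks.

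## 1 Introduction

Training a one-hidden-layer network is a convex problem if the hidden layer contains every possible neuron and only the output weights are optimized [1, 4]. An $L_2$ penalty on those weights gives a kernel method. An $L_1$ penalty gives a model that adapts to low-dimensional structure but is NP-hard to train [6]. The $L_p$ penalties with $1<p<2$ define the intermediate $\mathcal F_p$ models.

No kernel trick is available for these models. One instead samples $m$ neurons, as in the random features method [15], and solves the resulting finite program. The cost of training is then set by one question: how large must $m$ be for the sampled network to predict like the infinite one?

### 1.1 Related work and overview

Celentano, Misiakiewicz and Montanari [6] proved that $m\gg(n\log n)^{\max\{2,(Q+1)/2\}}$ suffices under sub-Gaussian and small-ball assumptions. They point out that this scaling is not optimal, since nearly linear width often suffices for $p=2$ [12]. They also connect the growth of the exponent to the hardness of the case $p=1$. Chen, Long and Wu [7] later showed that random features approximate functions of bounded $\mathcal F_p$ norm at rate $m^{-1/Q}$, which again deteriorates with $Q$. To our knowledge, the optimal width has remained open for every $p\in(1,2)$.

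Our approach comes from Bai, Gautam, Gai and Sojoudi [2], who subsample the activation patterns in the convex ReLU formulation of [14]. They observe that a sampled pattern is a sampled constraint of an $n$-dimensional dual program. The scenario bound of Calafiore and Campi [5] then shows that, after $O(n)$ samples, a fresh pattern rarely improves the objective. We extend this count to $p>1$ and convert it into bounds on the weights and predictions. The table gives the resulting widths up to logarithmic factors, for labels of squared kernel norm $\Theta(n)$.

| Features | Test distribution | Sufficient and, in the worst case, necessary |
|---|---|---|
| A bounded whitened moment of order above $Q$ | Same as training | $n$ |
| Sub-Gaussian and small-ball, as in [6] | Arbitrary | $n^{\max\{3/2,\,p\}}$ |
| Bounded, with kernel eigenvalues bounded below | Same as training | $n^{Q/2}$ |

For $p=1.1$, for example, the exponent in [6] is $6$, while the first two rows give $1$ and $3/2$.

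Several ingredients have precedents. Leave-one-out shrinkage is central to the analysis of robust regression in [8], and Koren and Levy [11] sum leverage scores to control average stability. We also use the small-ball method [10], an inequality of Guédon et al. [9], and a Gaussian moment bound of the kind introduced by Taqqu [16].

## 2 Background

### 2.1 Notations

Fix $1<p<2$ and $n\ge2$. Let $Q=p/(p-1)>2$ and $s(t)=|t|^{Q-2}t$. We write $[m]=\{1,\dots,m\}$, use $\|\cdot\|$ for the Euclidean norm, and set $\|\alpha\|_{p,m}=(\frac1m\sum_j|\alpha_j|^p)^{1/p}$. The sub-Gaussian norm is $\|Y\|_{\rm sg}=\inf\{t>0:\mathbb E e^{Y^2/t^2}\le2\}$.

The positive constants $C,c$ may change between occurrences. They depend only on $p$, the failure probability $\delta$, and the constants in the stated assumptions. They never depend on $n$, $m$, the input dimension or the labels.

### 2.2 Minimum-norm interpolation

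We use the model of [6]. A neuron with weight $u\sim\mu$ outputs $\phi(x;u,\zeta)$. Here $\zeta$ is optional noise, drawn independently for each pair of an input and a neuron. Predictions use $\bar\phi(x;u)=\mathbb E_\zeta\phi(x;u,\zeta)$. The main example is $\phi=(x^\top u)_+$, with no noise.

Given inputs $x_1,\dots,x_n$ and labels $y\in\mathbb R^n\setminus\{0\}$, put $\omega=(u,\zeta_1,\dots,\zeta_n)$ and $\Phi(\omega)=(\phi(x_i;u,\zeta_i))_{i\in[n]}$. The infinite-width problem and its predictor are
$$a^\star=\arg\min\{\|a\|_{L_p}:\mathbb E[a\Phi]=y\},\qquad f(x)=\mathbb E[a^\star\bar\phi(x;u)].\tag{1}$$
Let $\omega_1,\dots,\omega_m$ be independent copies of $\omega$, independent of the data. The sampled problem and its predictor are
$$\hat\alpha=\arg\min\Big\{\|\alpha\|_{p,m}:\frac1m\sum_j\alpha_j\Phi(\omega_j)=y\Big\},\qquad f_m(x)=\frac1m\sum_j\hat\alpha_j\bar\phi(x;u_j).\tag{2}$$
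For a test distribution $P$, we study $\mathcal E=\|f_m-f\|_{L_2(P)}^2$, with $\mathcal E=\infty$ if (2) is infeasible.

Assume that $K=\mathbb E[\Phi\Phi^\top]$ is invertible, and define
$$\psi=K^{-1/2}\Phi,\qquad \psi_j=\psi(\omega_j),\qquad z=K^{-1/2}y.$$
The typical size of $\|z\|^2=y^\top K^{-1}y$ is $n$. The duals of (1) and (2) minimize, over $v\in\mathbb R^n$,
$$F(v)=\frac1Q\mathbb E|\psi^\top v|^Q-z^\top v,\qquad F_m(v)=\frac1{Qm}\sum_j|\psi_j^\top v|^Q-z^\top v.\tag{3}$$
Their minimizers $v^\star$ and $\hat v$ give the weights
$$a^\star=s(\psi^\top v^\star),\qquad\hat\alpha_j=s(\psi_j^\top\hat v).\tag{4}$$
Indeed, dual stationarity is the interpolation constraint, and primal optimality follows because $s$ inverts the derivative of $|a|^p/p$.

We consider two assumptions. Both are conditional on the inputs and include the invertibility of $K$.

- **(M)** For some $q>Q$, every unit vector $v$ satisfies $\|\psi^\top v\|_{L_q}\le\kappa$.
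- **(S)** All unit vectors $v,v'$ and all inputs $x$ satisfy $\|\psi^\top v\|_{\rm sg}\le\kappa$, $\|\bar\phi(x;u)\|_{\rm sg}\le\tau$, and $\mathbb P\{|\psi^\top v|\ge c_0,\ |\psi^\top v'|\ge c_0\}\ge c_0$.

Assumption (S) implies (M). The previous guarantee, which we quote only for comparison, reads as follows.

**Theorem 1** ([6, Corollary 1]). *Assume (S) with centered features, together with the regularity conditions of [6] on the inputs and on $x\mapsto\bar\phi(x;u)$. If $m\ge C(n\log n)^{Q/2}$, then with probability at least $1-Cm^{-cn}$,*
$$\mathcal E\le C\|z\|^2\max\Big\{\frac{n\log m}m,\ \frac{(n\log m)^Q}{m^2}\Big\}.$$

### 2.3 Sampled constraints

At $p=1$, the summands of $F_m$ become hard constraints $|\psi_j^\top v|\le1$. A constraint is a *support constraint* if deleting it improves the optimum. A feasible convex program in $\mathbb R^n$ has at most $n+1$ of them. By exchangeability, the last sampled constraint is a support constraint with probability $O(n/m)$. This is the mechanism behind [2, Theorem 2].

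## 3 Fractional Support Constraints

For $p>1$, deleting almost any neuron changes the solution, so the count above is uninformative. However, the relative changes still add up to $O(n)$.

**Lemma 2.** *Suppose that any $m-1$ of $\psi_1,\dots,\psi_m$ span $\mathbb R^n$. Let $v^{(j)}$ minimize $F_m$ with its $j$th summand deleted. Then $z^\top v^{(j)}\ge z^\top\hat v$, and there are $\theta_1,\dots,\theta_m\in[0,1]$ such that*
$$\psi_j^\top\hat v=(1-\theta_j)\,\psi_j^\top v^{(j)},\qquad\sum_{j=1}^m\theta_j\le2n.$$

Appendix A.2 contains the proof. The lemma is deterministic, and its bound does not depend on $p$. Since $v^{(j)}$ is independent of $\psi_j$, it reduces the analysis to one-dimensional tails of $\psi$. This avoids uniform concentration of $F_m$, which is the source of the exponent $Q$ in Theorem 1.

We measure those tails by
$$\Gamma(T)=\sup_{\|v\|=1}\mathbb E\big[|\psi^\top v|^Q\mathbf 1\{|\psi^\top v|>T\}\big],\qquad\eta=\inf_{T\ge1}\Big(\frac nmT^Q+\Gamma(T)\Big).$$
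For $m\ge n$, the choices $T=(m/n)^{1/q}$ and $T=C\sqrt{\log(em/n)}$ give
$$\eta\le C\Big(\frac nm\Big)^{1-Q/q}\ \text{under (M)},\qquad\eta\le C\frac nm\log^{Q/2}\frac{em}n\ \text{ for sub-Gaussian }\psi.\tag{5}$$

**Theorem 3.** *Assume (M) and $m\ge Cn$. With probability at least $1-\delta$, problem (2) is feasible and*
$$\big\|\big(\hat\alpha_j-a^\star(\omega_j)\big)_j\big\|_{p,m}^2\le C\|z\|^2\eta,\qquad\left|\frac{\|\hat\alpha\|_{p,m}}{\|a^\star\|_{L_p}}-1\right|\le C\sqrt\eta.$$

Appendix A.3 contains the proof. For every fixed $p$, therefore, $O(n)$ neurons recover the weights and the optimal value of (1) to any fixed relative accuracy.

## 4 Prediction under the Training Distribution

The two networks fit the same labels. When the inputs are drawn from $P$, this agreement gains a further factor of about $n$ in the prediction error.

**Theorem 4.** *Let $x_1,\dots,x_n$ be independent draws from $P$, with arbitrary labels. Suppose that $\|\phi(x;u,\zeta)\|_{L_{2Q}}\le\tau$ for every $x$, and let $m\ge Cn$. With probability at least $1-\delta$ over the inputs and neurons, either (M) fails for the sampled inputs or*
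$$\mathcal E\le C\,\frac{\|z\|^2}n\,\eta\log n.$$

Appendix A.4 contains the proof. If $\|z\|^2=O(n)$, the error vanishes once $m\gg n(\log n)^{q/(q-Q)}$. For sub-Gaussian features, $m\gg n\log n\,(\log\log n)^{Q/2}$ is enough. No separate small-ball or Lipschitz assumption is needed, so the theorem applies to standard activations without added noise.

**Corollary 4.1.** *Let $\phi(x;u)=\sigma(x^\top u)$ with $u\sim\mathcal N(0,I_d)$, where $\sigma$ is continuous, has polynomial growth and is not a polynomial. Let $P$ be uniform on the unit sphere, and draw $n\le d^k$ inputs independently from $P$. Fix the integer $k$ and $\varepsilon\in(0,1)$. If $d\ge C$ and $m\ge Cn$, then with probability at least $1-\delta$,*
$$\mathcal E\le C\,\frac{\|y\|^2}n\Big(\frac nm\Big)^{1-\varepsilon}\log n,$$
*where $C$ depends only on $p,\sigma,k,\varepsilon,\delta$.*

Appendix A.5 contains the proof.

## 5 Prediction under an Arbitrary Distribution

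Theorem 1 allows the test distribution to be unrelated to the training inputs. In that setting the sampled network has a bias, which a second-order expansion controls.

**Theorem 5.** *Assume (S) and $m\ge Cn$. For every $P$, with probability at least $1-\delta$,*
$$\mathcal E\le C\|z\|^2\Big(\frac1m+\Big(\frac nm\Big)^{\min\{2,Q-1\}}\log^Qm\Big).$$

Appendix A.6 contains the proof. Since $1+1/(Q-1)=p$, the required width for $\|z\|^2=O(n)$ is $n^{\max\{3/2,p\}}$ up to logarithms. This exponent is below $2$ for every $p\in(1,2)$.

## 6 Bounded Features without the Moment Condition

Without (M), the infinite network may rely on very rare neurons. The width must then depend polynomially on $Q$ through its exponent, but the exponent $Q/2$ is enough.

**Theorem 6.** *Let the inputs be independent draws from $P$, and suppose that $|\phi|\le\tau$. Fix $\lambda_0>0$ and let $m\ge Cn^{Q/2}$. With probability at least $1-\delta$, either $\lambda_{\min}(K)<\lambda_0$ or*
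$$\mathcal E\le C\,\frac{\|z\|^2}n\Big(\frac{n^{Q/2}}m\Big)^{1/Q}\log n.$$

Appendix A.7 contains the proof.

## 7 Lower Bounds

None of the three exponents can be reduced.

**Theorem 7.** *For all large $n$ there are noiseless models with $y=\mathbf 1$ in which the following hold with probability at least $1/2$. In each case $K\succeq I/2$, and the constants in the assumptions do not depend on $n$ or $m$.*

1. *The inputs are drawn from $P$, $|\phi|=1$, $\psi$ is sub-Gaussian, and $\mathcal E\ge cn/m$.*
2. *The inputs are drawn from $P$, $|\phi|=1$, the inequality in (M) holds with $q=Q$, and $\mathcal E\ge c$, provided that $m\le n^{Q/2}/4$.*
3. *The inputs are fixed, (S) holds, and $\mathcal E\ge cn(n/m)^{\min\{2,Q-1\}}$, provided that $m=m(n)$ satisfies $n/m\to0$ and $m/n^2\to0$.*

Appendix A.8 contains the proof. Part 2 shows that the optimal width jumps from about $n$ to about $n^{Q/2}$ exactly at $q=Q$. Part 3 shows that Theorem 4 needs its assumption on the test distribution.

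## 8 Conclusion

We determined, up to logarithmic factors, how many sampled neurons are needed to reproduce a minimum-$\mathcal F_p$-norm interpolator for $1<p<2$.

First, a bounded whitened moment of any order above $Q$ makes nearly linear width sufficient under the training distribution. The reason is that the sampled neurons contribute at most $2n$ fractional support constraints to the dual.

Second, both hypotheses matter. The optimal exponent is $Q/2$ for bounded features without the moment condition, and $\max\{3/2,p\}$ under (S) with an arbitrary test distribution.

Our constants diverge as $p\to1$, so the results are consistent with the hardness theorem of [6]. They hold at a fixed confidence level, whereas Theorem 1 has an exponentially small failure probability. We have not determined the exact logarithmic factors or treated the more general penalties allowed in [6].

## A Appendix

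### A.1 Preliminary estimates

Both predictors scale linearly with $y$, so we take $\|z\|=1$ in all upper-bound proofs. Each proof intersects a bounded number of events, and we rescale $\delta$ accordingly.

For real $t,t'$,
$$\begin{aligned}\tfrac12|t|^{Q-2}(t-t')^2&\le(s(t)-s(t'))(t-t'),\\(s(t)-s(t'))^2&\le(Q-1)\max\{|t|,|t'|\}^{Q-2}(s(t)-s(t'))(t-t').\end{aligned}\tag{6}$$
The second line is the mean value theorem. For the first, put $w=|t|^{Q-2}$ and $w'=|t'|^{Q-2}$. Its right side equals $\frac12(w+w')(t-t')^2+\frac12(w-w')(t^2-t'^2)$, and the last term is nonnegative.

Write $t^\star=\psi^\top v^\star$, $t_j^\star=\psi_j^\top v^\star$ and $t_j=\psi_j^\top\hat v$. Isotropy and stationarity give $\|v^\star\|^Q\le\mathbb E|t^\star|^Q=z^\top v^\star\le\|v^\star\|$. Hence
$$\|a^\star\|_{L_p}^p=\mathbb E|t^\star|^Q\le\|v^\star\|\le1.\tag{7}$$
Under (M), we also have $1=\mathbb E[a^\star\psi^\top z]\le\kappa\|a^\star\|_{L_p}$. Thus $\|a^\star\|_{L_p}$ and $\|v^\star\|$ are at least $c$.

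The same argument applies to the sample. Let $J\subseteq[m]$ and $0<c_1\le1$, and let $v_J$ minimize $F_m$ with only the summands in $J$ retained. Then
$$\frac1m\sum_{k\in J}\psi_k\psi_k^\top\succeq c_1I\quad\Longrightarrow\quad c_1^{Q/2}\|v_J\|^Q\le\|v_J\|\quad\Longrightarrow\quad\|v_J\|\le1/c_1.\tag{8}$$

Define the centered vectors $e_j=z-s(t_j^\star)\psi_j$ and their average $\bar e$. Since $\frac1m\sum_js(t_j)\psi_j=z$,
$$D:=\frac1m\sum_j(s(t_j)-s(t_j^\star))(t_j-t_j^\star)=\bar e^\top(\hat v-v^\star).\tag{9}$$
Apply the second line of (6) and Hölder's inequality with exponents $2/p$ and $2/(2-p)$. Since $(Q-2)p/(2-p)=Q$ and $\frac1m\sum_j|t_j|^Q=z^\top\hat v$, we obtain
$$\big\|(\hat\alpha_j-a^\star(\omega_j))_j\big\|_{p,m}^2\le(Q-1)\,D\,\Big(\|\hat v\|+\frac1m\sum_j|t_j^\star|^Q\Big)^{(Q-2)/Q}.\tag{10}$$

We use the VC inequality [18] in the following form. For a class of sets of VC dimension $O(n)$ and a fixed tolerance, $m\ge Cn$ ensures that all empirical frequencies are within that tolerance of their probabilities, except with probability $e^{-cm}$.

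### A.2 Proof of Lemma 2

The spanning assumption makes all the objectives strictly convex and coercive. By stationarity, their minimum values are $-z^\top\hat v/p$ and $-z^\top v^{(j)}/p$. Deleting a nonnegative summand cannot raise the minimum, so $z^\top v^{(j)}\ge z^\top\hat v$.

Let $w_k=|t_k|^{Q-2}$. Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto the subspace $\{(\sqrt{w_k}\,\psi_k^\top v)_k:v\in\mathbb R^n\}$. Its trace is at most $n$.

Fix $j$ and put $\Delta_k=\psi_k^\top(v^{(j)}-\hat v)$. If $v^{(j)}=\hat v$, set $\theta_j=0$. Otherwise, subtract the two stationarity conditions and take the inner product with $v^{(j)}-\hat v$:
$$\sum_{k\ne j}(s(t_k+\Delta_k)-s(t_k))\Delta_k=s(t_j)\Delta_j=w_jt_j\Delta_j.\tag{11}$$
The left side is positive, so $t_j$ and $\Delta_j$ are nonzero and have the same sign. Consequently, $\theta_j=\Delta_j/(t_j+\Delta_j)$ lies in $(0,1)$ and satisfies $t_j=(1-\theta_j)\psi_j^\top v^{(j)}$.

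The vector $(\sqrt{w_k}\Delta_k)_k$ lies in the range of $\Pi$. Cauchy–Schwarz, (6) and (11) therefore give
$$w_j\Delta_j^2\le\Pi_{jj}\sum_kw_k\Delta_k^2\le\Pi_{jj}\big(w_j\Delta_j^2+2w_jt_j\Delta_j\big)\le2\Pi_{jj}\,w_j\Delta_j(t_j+\Delta_j).$$
Thus $\theta_j\le2\Pi_{jj}$. The projector does not depend on $j$, so $\sum_j\theta_j\le2n$. $\blacksquare$

### A.3 Proof of Theorem 3

For a unit vector $v$, Hölder's inequality gives
$$\tfrac34\le\mathbb E\big[(\psi^\top v)^2\mathbf 1\{|\psi^\top v|\ge\tfrac12\}\big]\le\kappa^2\,\mathbb P\{|\psi^\top v|\ge\tfrac12\}^{1-2/q}.$$
The events on the right thus have probability at least $c$, and they form a class of VC dimension $O(n)$. By the VC inequality, there is a constant $c_1\in(0,1]$ such that
$$G=\Big\{\frac1m\sum_{k\ne j}\psi_k\psi_k^\top\succeq c_1I\ \text{ for every }j\Big\}$$
satisfies $\mathbb P(G^c)\le e^{-cm}\le C/m$. On $G$, problem (2) is feasible and Lemma 2 applies. By (8), $\hat v$ and all the $v^{(j)}$ then have norm at most $R=1/c_1$.

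Set $\tilde v_j=v^{(j)}$ if the vectors $\psi_k$ with $k\ne j$ span $\mathbb R^n$ and $\|v^{(j)}\|\le R$. Otherwise set $\tilde v_j=0$. Then $\tilde v_j$ is independent of $\psi_j$ and equals $v^{(j)}$ on $G$. Define
$$M_j=\max\{|t_j^\star|,|\psi_j^\top\tilde v_j|\},\qquad Y_j=e_j^\top(\tilde v_j-v^\star).$$
We have $|Y_j|\le R+1+2M_j^Q$. Independence gives $\mathbb EY_j=0$ and, for every $T\ge1$,
$$\mathbb E\big[M_j^Q\mathbf 1\{M_j>RT\}\big]\le2R^Q\Gamma(T).\tag{12}$$

On $G$, Lemma 2 yields
$$e_j^\top(\hat v-v^\star)=Y_j-z^\top(v^{(j)}-\hat v)+s(t_j^\star)\,\theta_j\,\psi_j^\top v^{(j)}\le Y_j+\theta_jM_j^Q.$$
Average over $j$, and use (9) and $\mathbb E[Y_j\mathbf 1_G]=-\mathbb E[Y_j\mathbf 1_{G^c}]$. This gives
$$\mathbb E[D\mathbf 1_G]\le\mathbb E\big[|Y_1|\mathbf 1_{G^c}\big]+\mathbb E\Big[\mathbf 1_G\frac1m\sum_j\theta_jM_j^Q\Big].$$
In both terms, bound $M_j^Q$ by $(RT)^Q+M_j^Q\mathbf 1\{M_j>RT\}$. By (12) and $\sum_j\theta_j\le2n$, the right side is at most $C(T^Qn/m+\Gamma(T))$. Hence
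$$\mathbb E[D\mathbf 1_G]\le C\eta.$$
Since $D\ge0$, Markov's inequality, (7) and (10) prove the first claim.

For the second claim, convexity gives $0\le F_m(v^\star)-F_m(\hat v)\le D$. Truncating $|t^\star|$ at $T$ and using (7) gives
$$\mathbb E|F_m(v^\star)-F(v^\star)|\le(T^Q/m)^{1/2}+2\Gamma(T).$$
Since $\eta\le C$, it follows that $|F_m(\hat v)-F(v^\star)|\le C\sqrt\eta$ with the required probability. These two values are $-\|\hat\alpha\|_{p,m}^p/p$ and $-\|a^\star\|_{L_p}^p/p$, and $\|a^\star\|_{L_p}\ge c$. The claim follows. $\blacksquare$

### A.4 Proof of Theorem 4

We first state the result of [9, Theorem 1.2] that we need. Suppose that the norm of a Banach space $E$ satisfies
$$\Big\|\frac{b+b'}2\Big\|_E^2+(p-1)\Big\|\frac{b-b'}2\Big\|_E^2\le\frac{\|b\|_E^2+\|b'\|_E^2}2.\tag{13}$$
This is uniform convexity of power type 2, and it also bounds the type 2 constant of $E^*$. Then, for $\xi_1,\dots,\xi_n\in E^*$ and independent random signs $\epsilon_i$,
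$$\mathbb E\sup_{\|b\|_E\le1}\Big|\sum_i\epsilon_i\langle b,\xi_i\rangle^2\Big|\le C_p\sqrt{\log n}\,\max_i\|\xi_i\|_{E^*}\sup_{\|b\|_E\le1}\Big(\sum_i\langle b,\xi_i\rangle^2\Big)^{1/2}.\tag{14}$$
Every $L_p$ space satisfies (13) [3].

**Lemma 8.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. in $L_Q(\nu)$, and suppose that $\mathbb E[\|\xi\|_{L_Q}^2\mathbf 1\{\|\xi\|_{L_Q}>B\}]\le\gamma_0$. With probability at least $1-\delta$, every $b\in L_p(\nu)$ satisfies*
$$\mathbb E_\xi\langle b,\xi\rangle^2\le\frac2n\sum_i\langle b,\xi_i\rangle^2+\Big(\frac{CB^2\log n}n+\gamma_0\Big)\|b\|_{L_p}^2.$$

*Proof.* Replace each vector by zero when its norm exceeds $B$. This lowers the left side by at most $\gamma_0\|b\|_{L_p}^2$ and does not raise the empirical sum. We may therefore assume $\|\xi\|_{L_Q}\le B$.

Put $A=2C_pB\sqrt{\log n/n}$ and $\gamma=(4A/\delta)^2$. Define $\|b\|_E^2=\|b\|_{L_p}^2+\gamma^{-1}\mathbb E\langle b,\xi\rangle^2$. This norm satisfies (13) by the parallelogram law, and $\|\xi_i\|_{E^*}\le B$. Let
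$$Z=\sup_{\|b\|_E\le1}\Big|\frac1n\sum_i\langle b,\xi_i\rangle^2-\mathbb E\langle b,\xi\rangle^2\Big|.$$
Symmetrization and (14) give $\mathbb EZ\le A(\mathbb EZ+\gamma)^{1/2}$. Hence $\mathbb EZ\le A^2+A\sqrt\gamma\le\gamma\delta/2$, and $Z\le\gamma/2$ with probability at least $1-\delta$. On this event, the deviation at any $b$ is at most $\frac\gamma2\|b\|_{L_p}^2+\frac12\mathbb E\langle b,\xi\rangle^2$. Rearranging proves the lemma. $\square$

**Step 1: a bound for any splitting of $a^\star$.** Write $a^\star=a'+a''$, and define
$$\begin{aligned}b_j&=\hat\alpha_j-a'(\omega_j),&h(x)&=\frac1m\sum_ja'(\omega_j)\bar\phi(x;u_j)-\mathbb E[a'\bar\phi(x;u)],\\r&=\frac1m\sum_ja'(\omega_j)\Phi(\omega_j)-\mathbb E[a'\Phi],&r_i'&=\mathbb E\big[a''(\Phi_i-\bar\phi(x_i;u))\big].\end{aligned}$$
Let $\nu$ be the disjoint union of $\mu$ and the uniform probability measure on $[m]$. Conditionally on $u_1,\dots,u_m$, the vectors
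$$\xi_i=\big((\Phi_i(\omega_j))_{j\in[m]},\ \bar\phi(x_i;\cdot)\big)\in L_Q(\nu)$$
are i.i.d.

We check the tail condition of Lemma 8. Let $S=\frac1m\sum_j|\Phi_1(\omega_j)|^Q$ and $Y=(S-\mathbb E[S\mid x_1])/\tau^Q$. Then $\mathbb EY^2\le1/m$ and $\|\xi_1\|_{L_Q}^Q\le\tau^Q(Y+2)$. If $\|\xi_1\|_{L_Q}>2\tau$, then $Y>2$ and $\|\xi_1\|_{L_Q}^2\le\tau^2Y^2$. By Markov's inequality over the $u_j$, with probability at least $1-\delta$ the lemma applies with $B=2\tau$ and $\gamma_0=C/m$.

Apply it to $\tilde b=((b_j)_j,-\mathbb E[a''\mid u])$. This vector depends on the data, which is allowed because the lemma is uniform. The two interpolation constraints give $\langle\tilde b,\xi_i\rangle=r_i'-r_i$. For a fresh input $x$, the average of $\langle\tilde b,\xi\rangle$ over the fresh noise is $f_m(x)-f(x)-h(x)$. Jensen's inequality now gives
$$\mathcal E\le2\|h\|_{L_2(P)}^2+\frac8n\big(\|r\|^2+\|r'\|^2\big)+\frac{C\log n}n\big(\|b\|_{p,m}^2+\|a''\|_{L_p}^2\big).\tag{15}$$
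This step does not use (M).

**Step 2: the choice of splitting.** Condition on data for which (M) holds. Choose $T\ge1$ with $T^Qn/m+\Gamma(T)\le2\eta$, and let $a'=a^\star\mathbf 1\{|t^\star|\le T\}$.

Then $\|a''\|_{L_p}^p\le\Gamma(T)$, so $\|a''\|_{L_p}^2\le C\eta$. Markov's inequality gives the same bound for the empirical norm of $a''$. Together with Theorem 3, this yields $\|b\|_{p,m}^2\le C\eta$.

For each $x$, Hölder's inequality and (7) give
$$\mathbb Eh(x)^2\le\frac{T^Q}m\,\mathbb E\big[|t^\star|^{Q-2}\bar\phi(x;u)^2\big]\le\frac{\tau^2T^Q}m\le\frac{2\tau^2\eta}n.$$
The same bound holds for $\mathbb Er_i^2$. Thus $\|h\|_{L_2(P)}^2+\|r\|^2/n\le C\eta/n$ with the required probability.

Finally, the variables $\Phi_i-\bar\phi(x_i;u)$ are centered and independent given $u$, and have $L_Q$ norm at most $2\tau$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, any combination of them with a unit coefficient vector has $L_Q$ norm at most $C$. Hölder's inequality gives $\|r'\|^2\le C\|a''\|_{L_p}^2\le C\eta$. Substituting these bounds in (15) proves the theorem. $\blacksquare$

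### A.5 Proof of Corollary 4.1

Fix an even integer $q\ge Q/\varepsilon$. Polynomial growth supplies $\tau$. By Theorem 4 and (5), it suffices to prove $K\succeq cI$ and (M). For large $d$, concentration on the sphere gives $|x_i^\top x_{i'}|\le d^{-1/3}$ for all $i\ne i'$ with probability at least $1-\delta$. Condition on this event.

Choose $\ell>3k$ such that the normalized Hermite coefficient $\sigma_\ell$ is nonzero. The Hermite expansion and Gershgorin's theorem give
$$K\succeq\sigma_\ell^2\big((x_i^\top x_{i'})^\ell\big)_{i,i'}\succeq\sigma_\ell^2(1-nd^{-\ell/3})I\succeq cI.$$

Write $\sigma=\sigma_{\rm lo}+\sigma_{\rm hi}$, where $\sigma_{\rm lo}$ contains the Hermite degrees below $3k$, and put $G_i=x_i^\top u$. The polynomial $\sum_iv_i\sigma_{\rm lo}(G_i)$ is an orthogonal projection of $v^\top\Phi$. By Gaussian hypercontractivity, its $L_q$ norm is at most $C\|v^\top\Phi\|_{L_2}$. It remains to prove
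$$\mathbb E\Big(\sum_iv_i\sigma_{\rm hi}(G_i)\Big)^q\le C\|v\|^q.\tag{16}$$

Consider a set $J$ of at most $q$ distinct indices, and let $I+E$ be the covariance of $(G_i)_{i\in J}$. With $\beta^2=qd^{-1/3}$, the matrix $I+E/\beta^2$ is a correlation matrix. Hence $(G_i)_{i\in J}$ has the law of $\beta G'+\sqrt{1-\beta^2}\,G''$. Here $G'$ is Gaussian with that correlation matrix, and $G''$ is an independent standard Gaussian vector.

Let $U_\beta$ be the Gaussian noise operator, which multiplies Hermite degree $l$ by $\beta^l$. Nelson's inequality [13] gives $\|U_\beta g\|_{L_q}\le\|U_{\beta\sqrt{q-1}}\,g\|_{L_2}$ when $\beta^2(q-1)\le1$. Averaging over $G''$ and applying Hölder's inequality, we get
$$\Big|\mathbb E\prod_{i\in J}\sigma_{\rm hi}(G_i)^{l_i}\Big|\le\prod_{i\in J}\big\|U_{\beta\sqrt{q-1}}(\sigma_{\rm hi}^{l_i})\big\|_{L_2}\qquad(1\le l_i\le q).$$
Every factor is at most $C$. A factor with $l_i=1$ is at most $C(qd^{-1/6})^{3k}\le Cn^{-1/2}$.

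Expand (16) and group the terms according to which indices coincide. An index that occurs once contributes at most $Cn^{-1/2}\sum_i|v_i|\le C\|v\|$. An index that occurs $l\ge2$ times contributes at most $C\sum_i|v_i|^l\le C\|v\|^l$. The number of groups depends only on $q$, which proves (16). $\blacksquare$

### A.6 Proof of Theorem 5

Recall that $\|v^\star\|\ge c$. The small-ball condition gives $H:=\mathbb E[s'(t^\star)\psi\psi^\top]\succeq cI$. Apply the VC inequality to the sets $\{|t^\star|\ge c_0\|v^\star\|,\ |\psi^\top v|\ge c_0\}$ with $\|v\|=1$. With the required probability, it gives
$$\frac1m\sum_j|t_j^\star|^{Q-2}\psi_j\psi_j^\top\succeq cI.$$
By (6) and (9), $c\|\hat v-v^\star\|^2\le D\le\|\bar e\|\,\|\hat v-v^\star\|$. Moreover, $\mathbb E\|\bar e\|^2\le Cn/m$.

We use two further bounds. The empirical second-moment matrix of $m\ge n$ isotropic sub-Gaussian vectors has norm at most $C$ with probability at least $1-\delta$ [18]. On the event $G$ of A.3, Lemma 2 gives $|t_j|\le M_j$, and $\|M_j\|_{\rm sg}\le C$. Thus, with the required probability,
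$$\|\hat v-v^\star\|^2+\frac1m\sum_j(t_j-t_j^\star)^2\le\frac{Cn}m,\qquad\max_j\max\{|t_j|,|t_j^\star|\}\le C\sqrt{\log m}.\tag{17}$$

For a test input $x$, define
$$\beta_x=H^{-1}\mathbb E[s'(t^\star)\bar\phi(x;u)\psi],\qquad g_x=\bar\phi(x;u)-\beta_x^\top\psi.$$
Then $\|\beta_x\|\le C$, $\|g_x\|_{\rm sg}\le C$ and $\mathbb E[s'(t^\star)g_x\psi]=0$. Both networks interpolate, so $\beta_x^\top\psi$ contributes $\beta_x^\top z$ to each prediction and cancels in their difference. Let $R_j=s(t_j)-s(t_j^\star)-s'(t_j^\star)(t_j-t_j^\star)$. Then
$$\begin{aligned}f_m(x)-f(x)={}&\Big[\frac1m\sum_js(t_j^\star)g_x(\omega_j)-\mathbb E[a^\star g_x]\Big]\\&+\Big[\frac1m\sum_js'(t_j^\star)g_x(\omega_j)\psi_j\Big]^\top(\hat v-v^\star)+\frac1m\sum_jR_jg_x(\omega_j).\end{aligned}$$

The two brackets are averages of centered i.i.d. terms, with mean squared norms at most $C/m$ and $Cn/m$, respectively. Also, $\mathbb E\max_jg_x(\omega_j)^2\le C\log m$. By Markov's inequality, the integrals of these three squared quantities over $x\sim P$ obey the same bounds up to constants. In view of (17), the first two terms contribute at most $C(1/m+n^2/m^2)$ to $\mathcal E$.

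The last term contributes at most $C\log m\,(\frac1m\sum_j|R_j|)^2$. There are two cases.

- If $Q\le3$, then $s'$ is Hölder continuous of order $Q-2$, so $|R_j|\le C|t_j-t_j^\star|^{Q-1}$. By (17) and Jensen's inequality, $\frac1m\sum_j|R_j|\le C(n/m)^{(Q-1)/2}$.
- If $Q>3$, Taylor's theorem and (17) give $\frac1m\sum_j|R_j|\le C(\log m)^{(Q-3)/2}\,n/m$.

Either case gives the stated bound. $\blacksquare$

### A.7 Proof of Theorem 6

Condition on data with $K\succeq\lambda_0I$. Then $\|\psi\|^2\le L:=\tau^2n/\lambda_0$. The matrix Chernoff bound [17] gives $\frac1m\sum_j\psi_j\psi_j^\top\succeq I/2$ except with probability $ne^{-m/(8L)}$. This is at most $\delta$ because $Q>2$ and $m\ge Cn^{Q/2}$. On that event, (2) is feasible and $\|\hat v\|\le2$ by (8).

For i.i.d. vectors $Z_j$ in a Hilbert space, symmetrization gives
$$\mathbb E\Big\|\frac1m\sum_j(Z_j-\mathbb EZ_j)\Big\|^p\le\frac{2^p}{m^p}\,\mathbb E\Big(\sum_j\|Z_j\|^2\Big)^{p/2}\le2^pm^{1-p}\,\mathbb E\|Z_1\|^p.\tag{18}$$
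Put $\eta'=\sqrt n\,m^{-1/Q}\le1$. By (7), (18) and Markov's inequality, $\|\bar e\|\le C\eta'$. Hence $D\le C\eta'$ by (9).

Use (15) with $a'=a^\star$ and $a''=0$, so that $r'=0$. Inequality (10) gives $\|b\|_{p,m}^2\le C\eta'$. Applying (18) in $L_2(P)$ and in $\mathbb R^n$ gives
$$\|h\|_{L_2(P)}^2+\|r\|^2/n\le Cm^{-2/Q}\le C\eta'/n.$$
Therefore $\mathcal E\le C\eta'\log n/n$. $\blacksquare$

### A.8 Proof of Theorem 7

**The model for parts 1 and 2.** Let $P$ be uniform on $[n^3]$. The training inputs are distinct with probability at least $1-1/n$, and we condition on this. With probability $\pi\le1/2$, a neuron is the constant function $1$. Otherwise its values at all inputs are independent random signs. Then $K=(1-\pi)I+\pi\mathbf 1\mathbf 1^\top\succeq I/2$. Call an input *new* if it is not a training input.

**Part 1.** Take $\pi=0$. Then $\psi$ is a vector of independent signs, and $f=0$ at new inputs. Let $S_j=\mathbf 1^\top\Phi(\omega_j)$. With probability at least $3/4$, $\sum_jS_j^2\le4mn$. If (2) is feasible, then $\frac1m\sum_j\hat\alpha_jS_j=n$. Cauchy–Schwarz therefore gives $m^{-2}\sum_j\hat\alpha_j^2\ge n/(4m)$.

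Given the training features, the values of $f_m$ at new inputs are independent Rademacher sums with variance $m^{-2}\sum_j\hat\alpha_j^2$. By the Paley–Zygmund inequality, each has square at least $n/(8m)$ with probability at least $1/12$. Hence $\mathcal E\ge cn/m$ with probability at least $3/4-o(1)$.

**Part 2.** Take $\pi=n^{-Q/2}$. Khintchine's inequality gives $\mathbb E|v^\top\Phi|^Q\le(Q^{Q/2}+1)\|v\|^Q$, which proves the moment claim.

By symmetry, $a^\star=s(\lambda\mathbf 1^\top\Phi)$ for some $\lambda>0$. At every new input, $f$ equals $f_0=\pi(\lambda n)^{Q-1}$. Let $S$ be a sum of $n$ independent signs. Averaging the interpolation constraints gives
$$1=f_0+(1-\pi)\lambda^{Q-1}\,\mathbb E|S|^Q/n\le(1+Q^{Q/2})f_0.$$

If $m\le n^{Q/2}/4$, the constant component of the neuron distribution is never sampled, with probability at least $3/4$. In that case, if (2) is feasible, the values of $f_m$ at new inputs are conditionally independent and symmetric. With probability $1-o(1)$, at least a third of all inputs are new and have $f_m(x)\le0$. Thus $\mathcal E\ge f_0^2/3$.

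**Part 3.** Put $\rho=\sqrt{n/m}\to0$. A neuron has type 1 or type 2 with equal probability. Its training vector is $(A,\chi g)\in\mathbb R^n$, where $g\sim\mathcal N(0,I_{n-1})$. For type 1, $(A,\chi)=(1,1)$. For type 2,
$$(A,\chi)=(A_0,\chi_0)=\begin{cases}(1,0),&Q\ge3,\\(\vartheta\rho,1),&2<Q<3,\end{cases}$$
where $\vartheta\in(0,1]$ is a constant chosen below. Let $P$ be the point mass at an additional input $x_0$. At $x_0$, type 1 neurons output $0$ and type 2 neurons output $1$.

Here $I/2\preceq K\preceq I$, and the sub-Gaussian bounds are immediate. Given type 1, every unit marginal of $\psi$ is Gaussian, possibly degenerate, with second moment at least $1$. It therefore lies in a small fixed interval around zero with probability at most $1/4$. A union bound proves (S). The features can also be centered by multiplying each neuron by an independent sign, which changes neither predictor.

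We analyze the labels $y=(1,0,\dots,0)$. Rotating the training vectors and scaling by $\sqrt n$ turns them into $y=\mathbf 1$ and multiplies $\mathcal E$ by $n$. It thus suffices to prove
$$f_m(x_0)-f(x_0)\ge c\rho^{\min\{2,Q-1\}}.\tag{19}$$

Let $J_1,J_2$ index the sampled neurons of each type. Write the unwhitened dual variable as $\lambda(1,\beta)$ with $\lambda>0$. The optimal $\hat\beta$ minimizes
$$\Psi(\beta)=\frac1m\sum_j|A_j+\chi_jg_j^\top\beta|^Q,$$
and $\lambda^{Q-1}=1/\Psi(\hat\beta)$. In the infinite-width problem, the optimal $\beta$ is zero by symmetry. Therefore
$$f_m(x_0)=\frac1{m\Psi(\hat\beta)}\sum_{j\in J_2}s(A_0+\chi_0g_j^\top\hat\beta),\qquad f(x_0)=\frac{A_0^{Q-1}}{1+A_0^Q}.\tag{20}$$

Let $\bar g=\frac1m\sum_{j\in J_1}g_j$. Then $\|\bar g\|^2/\rho^2\to1/2$ in probability, and $\|g_j^\top\bar g\|_{L_Q}\le C\rho$ for each $j$. Evaluate $\Psi$ at $-t\bar g$ for $t\in(0,1]$, using $|1+x|^Q\le1+Qx+C(x^2+|x|^Q)$. The type 1 terms change by at most $-Qt\|\bar g\|^2+t^2Y$, where $Y\ge0$ does not depend on $t$ and $\mathbb EY\le C\rho^2$. The type 2 terms are unchanged if $Q\ge3$, and otherwise have expectation $O(\rho^Q)=o(\rho^2)$. Taking $t$ to be a small constant shows that, with probability at least $3/4-o(1)$,
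$$\Psi(\hat\beta)\le\Psi(0)-c_2\rho^2,\tag{21}$$
where $c_2>0$ does not depend on $\vartheta$. All the remaining events have probability $1-o(1)$.

*Case 1: $Q\ge3$.* Here $\Psi(0)=1$ and $f(x_0)=1/2$. By (20) and (21), $f_m(x_0)\ge(|J_2|/m)(1+c_2\rho^2)$. The fluctuation of $|J_2|/m$ around $1/2$ has order $m^{-1/2}$, which is $o(\rho^2)$ because $m=o(n^2)$. This proves (19).

*Case 2: $2<Q<3$.* We have $\|\nabla\Psi(0)\|\le Q\rho$, so convexity and (21) give $\|\hat\beta\|\ge c_2\rho/Q$. Stationarity and (6) give
$$\frac Q{2m}\sum_{j\in J_1}(g_j^\top\hat\beta)^2\le-\nabla\Psi(0)^\top\hat\beta\le Q\rho\|\hat\beta\|.$$
Since $\frac1m\sum_{j\in J_1}g_jg_j^\top-I/2$ tends to zero in operator norm, $\|\hat\beta\|\le5\rho$. Convexity then also gives $\Psi(\hat\beta)\to1/2$.

Next, for $G\sim\mathcal N(0,1)$, we claim that
$$\sup_{\|b\|\le5}\Big|\frac1{|J_2|}\sum_{j\in J_2}s(\vartheta+g_j^\top b)-\mathbb E\,s(\vartheta+\|b\|G)\Big|\to0\quad\text{in probability}.$$
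To see this, clip the argument of $s$ to $[-L,L]$. The clipped function is bounded and Lipschitz, so symmetrization and contraction bound its expected uniform deviation by $C_L\rho$. Clipping changes $s(x)$ by at most $L^{Q-3}x^2$, whose empirical and population averages are uniformly $O(L^{Q-3})$. Letting $n\to\infty$ and then $L\to\infty$ proves the claim.

With $b_0=\|\hat\beta\|/\rho\in[c_2/Q,5]$, equation (20) now gives
$$f_m(x_0)-f(x_0)\ge\rho^{Q-1}\big(\mathbb E_G\,s(\vartheta+b_0G)-\vartheta^{Q-1}-o(1)\big).$$
Because $|t+b_0G|$ stochastically dominates $|b_0G|$,
$$\mathbb E_G\,s(\vartheta+b_0G)=(Q-1)\int_0^\vartheta\mathbb E_G|t+b_0G|^{Q-2}\,dt\ge c_3\vartheta,$$
where $c_3>0$ does not depend on $\vartheta$. Since $Q>2$, we may choose $\vartheta$ with $\vartheta^{Q-2}\le c_3/2$. This proves (19). $\blacksquare$
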